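# Verifying Proportionality in Temporal Voting: Near-Optimal Inapproximability and a Dichotomy for Ballot Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal election has $n$ voters and selects one candidate in each of $\ell$ rounds. Elkind, Obraztsova, Peters and Teh showed that it is coNP-complete to verify whether an outcome provides JR, PJR, EJR, or their weak variants. We strengthen this result in two ways. First, when the candidate set is part of the input, it is NP-hard to distinguish outcomes that provide EJR from outcomes that violate weak JR by a factor of $\max\{n,\ell\}^{1-\varepsilon}$. The exponent is optimal. Second, for every fixed set of permitted ballots and each of the six axioms, we determine whether verification is in P or coNP-complete. This confirms three conjectures of Elkind et al. For the weak axioms, every hard case is also NP-hard to approximate within the factor above. For the strong axioms on fixed ballot sets, we give approximation algorithms and, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, lower bounds with matching exponents.

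## 1 Introduction

Consider a town whose library hosts one public event every week. Residents say which of the proposed events they would attend, but the program also depends on budgets and on the availability of speakers. At the end of the year, an auditor must report whether some sizable group with shared interests has been neglected.

Temporal voting (Lackner 2020; Bulteau et al. 2021; Chandak et al. 2024) makes this task precise. It adapts *justified representation* (JR) and its proportional and extended versions (PJR and EJR) to sequences of decisions. Each axiom also has a weak variant, which protects only groups that agree in every round.

Elkind et al. (2025) proved that all six axioms are coNP-complete to verify. Their result leaves the auditor with two hopes. Its reductions produce violations by a single unit of satisfaction, so gross violations might still be easy to detect. Also, real ballots are often restricted: residents may be asked to pick exactly one of two options. We examine both possibilities.

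### 1.1 Our Contributions

Let $\mu=\max\{n,\ell\}$, and let $\varepsilon>0$ be any constant.

**Gross violations are hard to detect.** If the candidate set is part of the input, it is NP-hard to distinguish an EJR outcome from one that gives nothing to a group that agrees in every round and is owed $\mu^{1-\varepsilon}$ rounds (Theorem 3.4). Hence every property that lies between EJR and this relaxation of weak JR is coNP-hard to verify. Factors $n$ and $\ell+1$ are trivial to achieve.

**A dichotomy.** For every fixed candidate set and every family of permitted ballots, we give an explicit criterion that separates polynomial-time from coNP-complete verification, for each axiom (Theorem 4.3). In all hard cases of the weak axioms, the $\mu^{1-\varepsilon}$ gap remains NP-hard. Table 1 lists the standard cases.

| Candidates | Ballots | w-JR | w-PJR, w-EJR | JR | PJR, EJR |
|---|---|---|---|---|---|
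| 2 | singletons | P | P | P | hard |
| 2 | nonempty | P | hard | P | hard |
| 2 | arbitrary | P | hard | hard | hard |
| fixed, at least 3 | singletons | P | P | hard | hard |
| fixed, at least 3 | nonempty or arbitrary | hard | hard | hard | hard |

*Table 1: Special cases of Theorem 4.3. "Hard" means coNP-complete.*

The table confirms the three conjectures in Section 4 of Elkind et al. (2025):

- w-PJR is hard with two candidates.
- (w-)PJR and (w-)EJR are hard with two candidates and nonempty ballots.
- JR, PJR and EJR are hard with nonempty ballots for every fixed number of candidates greater than two.

**Approximating the strong axioms.** On fixed domains where JR is easy but EJR is hard, such as binary issues, PJR can be verified within a factor of $2$ and EJR within $\sqrt{8\ell}$ (Theorem 5.1). Assuming the Small Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the exponent $1/2$ is optimal. Under the same assumptions, on domains where JR is hard, no strong axiom can be verified within $\mu^{1-\varepsilon}$ (Theorem 5.3). Only Theorem 5.3 uses these assumptions.

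### 1.2 Related Work

The axioms originate in multiwinner voting (Aziz et al. 2017; Sánchez-Fernández et al. 2017), where JR is easy to verify and PJR and EJR are not (Aziz et al. 2017, 2018).

The closest work is that of Elkind et al. (2025). They prove hardness for w-JR and w-PJR with three candidates, and for w-EJR with two. For the strong axioms, they need either empty ballots or unboundedly many candidates. They also give two-candidate algorithms for w-JR and, with nonempty ballots, for JR. We generalize these algorithms and reuse their padding by satisfied voters. Their reduction for w-EJR uses nonempty ballots and, on inspection, also works for w-PJR. For those two entries of Table 1, our main addition is therefore the gap.

Phillips et al. (2025) and Teh (2026) introduce the temporal axioms EJR+ and FJR+, which imply EJR and can be verified efficiently. Theorem 3.4 shows that, unless $\mathrm P=\mathrm{NP}$, any such axiom must reject some EJR outcomes, even if it is only required to exclude gross violations of weak JR. Hazon et al. (2026) study ranked ballots and determine thresholds on the number of candidates and on ballot length for their weak axioms. We are not aware of earlier results on approximate verification of the six approval axioms, or of a classification over all ballot domains in the style of Schaefer (1978).

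Our gap construction starts from Zuckerman's (2007) derandomization of Håstad's (1999) clique theorem, and applies dispersers a second time, to the rounds. Our algorithms use satisfaction thresholds and coverage minimization, as do Brill et al. (2024) and Brill and Peters (2023); see Springham (2026) for a minimum-cut treatment of PJR+.

## 2 Preliminaries

A *temporal election* consists of a candidate set $P$, a set $N$ of $n$ voters, $\ell$ rounds, and a *ballot* $s_{i,t}\subseteq P$ for each voter $i$ and round $t$. An *outcome* is a sequence $\mathbf o\in P^\ell$. A *group* is a nonempty set $S\subseteq N$. Put

$$
\mathit{sat}_i=|\{t:o_t\in s_{i,t}\}|,\qquad \mathit{cov}(S)=\Big|\Big\{t:o_t\in\bigcup_{i\in S}s_{i,t}\Big\}\Big|.
$$

A group $S$ *agrees* in round $t$ if $\bigcap_{i\in S}s_{i,t}\ne\varnothing$. Let $\beta(S)$ be the number of such rounds. The *demand* of $S$ is $\alpha(S)=\lfloor\beta(S)|S|/n\rfloor$. Logarithms are binary.

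**Definition 2.1.** An outcome provides

- *JR* if $\mathit{cov}(S)>0$ for every group with $\alpha(S)>0$;
- *PJR* if $\mathit{cov}(S)\ge\alpha(S)$ for every group;
- *EJR* if $\max_{i\in S}\mathit{sat}_i\ge\alpha(S)$ for every group.

We call these the *strong* axioms. The *weak* axioms w-JR, w-PJR and w-EJR impose the same conditions only on groups with $\beta(S)=\ell$.

EJR implies PJR, PJR implies JR, and likewise for the weak axioms. Each strong axiom implies its weak variant. A violating group is a certificate, so all six verification problems are in coNP.

**Definition 2.2.** For an axiom X and $\rho\ge1$, the axiom *$\rho$-X* is obtained by replacing $\alpha(S)$ with $\lfloor\alpha(S)/\rho\rfloor$. A *$\rho$-verifier for X* is a polynomial-time algorithm that accepts every outcome providing X and rejects every outcome violating $\rho$-X.

The implications above also hold between the relaxed axioms. A group violates $\rho$-PJR exactly when $\alpha(S)\ge\rho(\mathit{cov}(S)+1)$, and analogously for EJR.

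Accepting everything is an $(\ell+1)$-verifier. Checking X on singleton groups is an $n$-verifier, since $\lfloor\alpha(S)/n\rfloor\le\lfloor\beta(\{i\})/n\rfloor=\alpha(\{i\})$ for all $i\in S$.

A *ballot domain* is a fixed finite set $P$ together with a nonempty family $\mathcal B\subseteq2^P$. In verification *over $\mathcal B$*, all ballots belong to $\mathcal B$ and the outcome is arbitrary. For $c\in P$, let $\mathcal B_c=\{B\in\mathcal B:c\notin B\}$.

**Definition 2.3.** A family $\mathcal F\subseteq2^P$ is *aligned* if $\mathcal F\subseteq\{\varnothing,P\}$ or its members have a common candidate. Its *intersection graph* has the nonempty members of $\mathcal F$ as vertices, and joins two members if they intersect. The family is *clustered* if the members of each connected component of this graph have a common candidate.

**Example 2.4.** Let $P=\{p,q\}$. The domain $\{\{p\},\{q\}\}$ of *binary issues* is clustered but not aligned. Adding the ballot $\{p,q\}$ yields a domain that is not clustered. In both domains, $\mathcal B_p$ and $\mathcal B_q$ are aligned. If we also permit $\varnothing$, then they are clustered but no longer aligned.

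## 3 Hardness Proofs

### 3.1 A Gap Problem on Patterns

We use two known results.

**Lemma 3.1** (Håstad 1999; Feige et al. 1996). *For every $\zeta>0$ there are constants $F\in\mathbb N$ and $\sigma\in(0,1/4]$ with $\log F\le\zeta\log(1/\sigma)$ such that the following problem is NP-hard. The input is a graph $H$ whose vertices are partitioned into $R$ cliques, called blocks, of size at most $F$, where $R$ is a power of two. One must distinguish:*

- *(yes) some independent set meets every block;*
- *(no) every independent set has at most $\sigma R$ vertices.*

This is the conflict-graph form of Håstad's PCP with perfect completeness and arbitrarily small amortized free-bit complexity. Blocks correspond to random strings, and vertices to accepting configurations. Repeating the verifier ensures $\sigma\le1/4$.

**Lemma 3.2** (Zuckerman 2007). *For all $\delta,\lambda\in(0,1)$ there are constants $\gamma,C>0$ with the following property. For every sufficiently large power of two $Q$ and every power of two $M\le Q^\gamma$, one can construct in time $\mathrm{poly}(Q)$ a map $\Gamma:[Q]\times[D]\to[M]$ with $D\le C\log Q$ such that*

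$$
|\Gamma(T\times[D])|\ge\lambda M\quad\text{for all }T\subseteq[Q]\text{ with }|T|\ge Q^\delta .
$$

*If $\lambda\le1/2$, one can take $C=C_\delta/\log(1/\lambda)$, where $C_\delta$ depends only on $\delta$.*

The first assertion follows from Zuckerman's linear-degree extractor with error $1-\lambda$, and the last is his disperser theorem. In both cases we truncate the output to $\log M$ bits, which cannot decrease the covered fraction.

A *pattern* is a string in $\{0,1,*\}^M$. A list of patterns *splits* coordinate $u$ if one member has $0$ and another has $1$ at $u$.

**Lemma 3.3.** *For every $\delta\in(0,1)$ there is $\eta>0$ such that the following problem is NP-hard for every $\gamma>0$. The input consists of powers of two $Q$ and $M\le Q^\gamma$, and a list $V$ of at most $Q^{1+\delta}$ patterns of length $M$. One must distinguish:*

- *(yes) some $Q$ members of $V$ split no coordinate;*
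- *(no) any $Q^{2\delta}$ or more members of $V$ split at least $\eta M$ coordinates.*

*Moreover, $Q$ is polynomially bounded and may be assumed to exceed any given constant.*

*Proof.* Take $H$ from Lemma 3.1 with $\zeta=\delta/(2C_\delta)$. Since $\sigma\le1/4$, we have $C_\delta\log F\le\delta\log(1/(2\sigma))$. Let $M$ be the least power of two with $M\ge RF$, and identify the vertices of $H$ with elements of $[M]$.

Choose a power of two $Q$ that is polynomial in $M$, satisfies $M\le Q^\gamma$, and is large enough for Lemma 3.2 to provide $\Gamma:[Q]\times[D]\to[R]$ with $\lambda=2\sigma$. The bound on $D$ gives $F^D\le Q^\delta$.

For each $y\in[Q]$, consider all tuples $(w_1,\dots,w_D)$ such that $w_j$ lies in block $\Gamma(y,j)$ for all $j$ and $W=\{w_1,\dots,w_D\}$ is independent. For each such tuple, create a pattern that is $1$ on $W$, $0$ on the neighbors of $W$, and $*$ elsewhere. Each $y$ contributes at most $Q^\delta$ patterns.

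Suppose that an independent set $J$ meets every block. Then each $y$ has a tuple with $W\subseteq J$. The corresponding $Q$ patterns have ones only in $J$ and zeros only outside $J$, so they split no coordinate.

Now suppose that $H$ is a no-instance, and take at least $Q^{2\delta}$ patterns. They come from at least $Q^\delta$ values of $y$, so the union $U$ of their sets $W$ meets at least $2\sigma R$ blocks. The vertices of $U$ with no neighbor in $U$ form an independent set, so there are at most $\sigma R$ of them. Every other vertex of $U$ is split. Thus at least $\sigma R\ge\sigma M/(2F)$ coordinates are split, and we can take $\eta=\sigma/(2F)$. ∎

### 3.2 Unrestricted Ballots

To make an outcome provide EJR, we must control groups that agree in only a few rounds. We do so by letting each round test many coordinates at once.

**Theorem 3.4.** *Let $\varepsilon\in(0,1)$. Given an election with nonempty ballots, whose candidate set is part of the input, and an outcome $\mathbf o$, it is NP-hard to distinguish:*

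- *(yes) $\mathbf o$ violates $\mu^{1-\varepsilon}$-w-JR;*
- *(no) $\mathbf o$ provides EJR.*

*Consequently, unless $\mathrm P=\mathrm{NP}$, none of the six axioms has a $\mu^{1-\varepsilon}$-verifier.*

*Proof.* Let $\delta=\varepsilon/6$, and take $\eta$ from Lemma 3.3. Take $\gamma$ from Lemma 3.2 for $\delta$ and $\lambda=1-\eta/2$. Given an instance $(Q,M,V)$ with $M\le Q^\gamma$, construct the corresponding map $\Gamma:[Q]\times[D]\to[M]$, where $D=O(\log Q)$.

The election has $\ell=Q$ rounds and candidate set $\{0,1\}^D\cup\{q\}$, which has polynomial size. Each pattern $x\in V$ is a voter. In round $t$, she approves the strings $z\in\{0,1\}^D$ such that

$$
x(\Gamma(t,j))\in\{z_j,*\}\quad\text{for all }j\in[D].
$$

These ballots are nonempty. A group of pattern voters agrees in round $t$ if and only if it splits none of $\Gamma(t,1),\dots,\Gamma(t,D)$. Add dummy voters who always submit $\{q\}$, so that $n=\lceil Q^{1+2\delta}\rceil$. Let $\mathbf o=(q,\dots,q)$.

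In the yes-case, some $Q$ pattern voters agree in every round and have satisfaction zero. For large $Q$, their demand is

$$
\lfloor Q^2/n\rfloor\ge Q^{1-3\delta}\ge\mu^{1-6\delta},
$$

because $\mu=n\le Q^{1+3\delta}$.

In the no-case, a group containing a dummy has a member with satisfaction $\ell$, so it cannot violate EJR. Let $S$ be a group of pattern voters. If $|S|<Q^{2\delta}$, then $|S|\beta(S)<Q^{1+2\delta}\le n$. Otherwise, $S$ splits at least $\eta M$ coordinates. The set $T$ of rounds in which $S$ agrees then satisfies

$$
|\Gamma(T\times[D])|\le(1-\eta)M<\lambda M .
$$

Hence $|T|<Q^\delta$, and again $|S|\beta(S)<Q^{1+\delta}Q^\delta\le n$. In both cases $\alpha(S)=0$, so $\mathbf o$ provides EJR. ∎

### 3.3 Weak Axioms on a Fixed Domain

**Theorem 3.5.** *Fix a ballot domain $\mathcal B$ and $\varepsilon\in(0,1)$. Over $\mathcal B$, it is NP-hard to distinguish outcomes that provide w-EJR from outcomes that violate*

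1. *$\mu^{1-\varepsilon}$-w-JR, if some $\mathcal B_c$ is not clustered;*
2. *$\mu^{1-\varepsilon}$-w-PJR, if $\mathcal B$ is not clustered.*

*Proof.* Let $\mathcal F=\mathcal B_c$ in case 1 and $\mathcal F=\mathcal B$ in case 2. Choose an inclusion-minimal subfamily that is connected in the intersection graph of $\mathcal F$ and has no common candidate. It has at least three members. Let $A_0,A_1$ be two leaves of one of its spanning trees, let $B_1,\dots,B_k$ be the other members, and put $I=B_1\cap\dots\cap B_k$. Removing a leaf preserves connectivity, so minimality gives

$$
A_0\cap I\ne\varnothing,\qquad A_1\cap I\ne\varnothing,\qquad A_0\cap A_1\cap I=\varnothing. \tag{1}
$$

In case 2, choose $c\in A_1\cap I$. In both cases $c\notin A_0$. The outcome selects $c$ in every round.

Let $\delta=\varepsilon/6$, and take an instance of Lemma 3.3 with $M\le Q^\delta$. If $|V|<Q$, it is a no-instance, and we output a fixed election with a w-EJR outcome. Otherwise, the voters are the patterns, so $Q\le n\le Q^{1+\delta}$.

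Label the voters with distinct binary strings of length $\lceil\log n\rceil$. Let $\mathcal H$ consist of all maps $f:V\to\{0,\dots,k\}$ that depend on at most $(k+2)^2$ positions of the label. Since $k$ is constant, $|\mathcal H|=(\log n)^{O(1)}$. Any $k+2$ voters can be told apart using one position per pair. Hence every assignment of values to $k+2$ voters extends to a member of $\mathcal H$.

For each $u\in[M]$ and $f\in\mathcal H$, create a *test round* in which voter $x$ submits

$$
\begin{cases}
B_{f(x)}&\text{if }f(x)\ge1,\\
A_{x(u)}&\text{if }f(x)=0\text{ and }x(u)\in\{0,1\},\\
B_1&\text{otherwise.}
\end{cases}
$$

By (1), a group that does not split $u$ agrees in all test rounds for $u$. Conversely, suppose that a group with at least $k+2$ members splits $u$. Some $f\in\mathcal H$ maps two members witnessing the split to $0$, and $k$ other members to $1,\dots,k$. The group does not agree in the test round $(u,f)$.

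Set $K=\lceil Q^{2\delta}\rceil$ and $\ell=\lfloor n/K\rfloor$. For large $Q$, we have $K\ge k+2$, and the number of test rounds is at most $Q^{2\delta}-1<\ell$. In all remaining rounds, everyone submits $A_0$.

In the no-case, every group that agrees in all rounds has fewer than $K$ members. Its demand is zero because $\ell K\le n$. Thus w-EJR holds.

In the yes-case, a group $S$ of size $Q$ agrees in all rounds. Since $\ell\ge n/(2K)$, we have $\alpha(S)\ge\lfloor Q/(2K)\rfloor\ge Q^{1-3\delta}$. Only test rounds contribute to $\mathit{cov}(S)$, so

$$
\frac{\alpha(S)}{\mathit{cov}(S)+1}\ge Q^{1-5\delta}\ge\mu^{1-6\delta}.
$$

This proves case 2. In case 1, no submitted ballot contains $c$, so moreover $\mathit{cov}(S)=0$. ∎

### 3.4 Strong Axioms on a Fixed Domain

**Observation 3.6.** *If $\mathcal F$ is not aligned, it contains ballots $B_0,B_1,\dots,B_k$ with $k\ge1$ such that $B_1\ne P$, the set $I=B_1\cap\dots\cap B_k$ is nonempty, and $B_0\cap I=\varnothing$.*

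Indeed, list the members of $\mathcal F$, starting with some $B_1\notin\{\varnothing,P\}$. Let $B_0$ be the first member that makes the running intersection empty, and let $B_1,\dots,B_k$ be its predecessors.

**Theorem 3.7.** *Fix a ballot domain $\mathcal B$.*

1. *If some $\mathcal B_c$ is not aligned, verifying JR over $\mathcal B$ is coNP-complete.*
2. *If $\mathcal B$ is not aligned, verifying PJR and verifying EJR over $\mathcal B$ are coNP-complete.*

*Proof.* We reduce from the following problem. Given a preorder $\preceq$ on a set $X$ of size $h$ and an integer $w\in[h]$, is there a downward closed subset of size exactly $w$?

Its NP-hardness follows from a standard reduction (cf. Johnson and Niemi 1983; Chen and Kanj 2003), which we recall. Take a Clique instance with target $\kappa\ge2$ and $e\ge\binom\kappa2$ edges. Represent each vertex by $e+1$ equivalent elements, and each edge by one element lying above the elements of its endpoints. Put $w=\kappa(e+1)+\binom\kappa2$. A closed set has size $w$ exactly when it represents $\kappa$ vertices and $\binom\kappa2$ edges between them.

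*The core election.* Apply Observation 3.6 to $\mathcal B_c$ in case 1 and to $\mathcal B$ in case 2. Fix $d\in I$. The voters are the elements of $X$ and $a=3hk$ *anchors*, divided into $k$ teams of size $3h$.

For each $y\in X$ there is a *main round*. In it, team $j$ submits $B_j$, and voter $x\in X$ submits $B_0$ if $y\preceq x$ and $B_1$ otherwise. There are also $a+2w-h$ *filler rounds*, in which everyone submits $B_1$. This gives $n_0=a+h$ voters and $\ell_0=a+2w$ rounds. Write $\beta_0$ for agreement in this election, and put $\Theta=(a+w)^2$.

We claim that

$$
\text{some group has }|S|\beta_0(S)\ge\Theta\iff\text{there is a closed set of size }w. \tag{2}
$$

If $S$ is disjoint from some team, then

$$
|S|+\beta_0(S)\le(a-2h)+\ell_0<2(a+w).
$$

Otherwise, let $Y=S\cap X$, and let $\overline Y$ be its downward closure. The group agrees in main round $y$ exactly when $y\notin\overline Y$. Therefore

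$$
|S|+\beta_0(S)\le(a+|Y|)+(a+2w-|\overline Y|)\le2(a+w).
$$

By the AM–GM inequality, $|S|\beta_0(S)\ge\Theta$ holds exactly when $|S|=\beta_0(S)=a+w$. This happens exactly when $S$ consists of all anchors and a closed set of size $w$, which proves (2).

*Case 1.* Select $c$ in all core rounds. Add dummy voters who always submit $B_1$, so that $n=\Theta$. Add one round with winner $d$, in which all core voters submit $B_0$. If $B_0\ne\varnothing$, delete one filler round, so that every group of core voters still has agreement $\beta_0$.

The voters with satisfaction zero are exactly the core voters. By (2), JR is violated if and only if there is a closed set of size $w$.

*Case 2.* Replace each core round by $n_0$ copies and add no voters. Then $\alpha(S)=|S|\beta_0(S)$. Let $g=\Theta-1-n_0h$. Since $a\ge3h$ and $1\le w\le h$, we have

$$
g\ge a^2-(a+h)h\ge h(a+2h)\ge h\ell_0 .
$$

Also $\Theta\le n_0\ell_0$, so $g$ is smaller than the number $n_0(\ell_0-h)$ of filler copies. Select $d$ in all copies of main rounds and in exactly $g$ filler copies. In the remaining rounds, select a candidate outside $B_1$.

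Every anchor has satisfaction $\Theta-1$, every voter has satisfaction at least $g$, and every group has $\mathit{cov}(S)\le\Theta-1$. If a closed set of size $w$ exists, then by (2) some group has demand at least $\Theta$, so PJR and EJR are violated. Otherwise, groups containing an anchor have demand at most $\Theta-1$, and all other groups have demand at most $h\ell_0\le g$. Hence EJR and PJR hold. ∎

## 4 Tractability Results

We now show that all remaining domains are easy. Let $U_j=\{i\in N:\mathit{sat}_i<j\}$. The following subroutine is an instance of the maximum closure problem (Picard 1976).

**Observation 4.1.** *Given $C\subseteq N$ and a rational $b>0$, we can decide in polynomial time whether some group $S\subseteq C$ satisfies $b|S|\ge n(\mathit{cov}(S)+1)$.*

To see this, join a source to each voter in $C$ with capacity $b$, and join each round to a sink with capacity $n$. Add an arc of infinite capacity from $i$ to $t$ whenever $o_t\in s_{i,t}$. The minimum cut has value

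$$
\min_{S\subseteq C}\big(b(|C|-|S|)+n\,\mathit{cov}(S)\big).
$$

The required group exists exactly when this value is at most $b|C|-n$.

**Proposition 4.2.** *Over $\mathcal B$, the following can be verified in polynomial time:*

1. *w-PJR and w-EJR, if $\mathcal B$ is clustered;*
2. *PJR and EJR, if $\mathcal B$ is aligned;*
3. *w-JR, if every $\mathcal B_c$ is clustered;*
4. *JR, if every $\mathcal B_c$ is aligned.*

*Proof.* (1) Ignore the voters who submit an empty ballot in some round, keeping $n$ unchanged. Put two remaining voters in the same class if, in every round, their ballots lie in the same component of the intersection graph. Since $\mathcal B$ is clustered, a group agrees in all rounds if and only if it is contained in a class.

For each class $C$, check w-PJR using Observation 4.1 with $b=\ell$. A subgroup of $C$ violates w-EJR if and only if $\ell|C\cap U_j|\ge jn$ for some $j\in[\ell]$.

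(2) If the ballots in $\mathcal B$ have a common candidate, every group agrees in all rounds, and part (1) applies. Otherwise $\mathcal B\subseteq\{\varnothing,P\}$. Then, whenever a group agrees, all its members approve the winner. So every outcome provides EJR.

(3) Only subgroups of $U_1$ can violate w-JR, and their ballots in round $t$ lie in $\mathcal B_{o_t}$. Partition $U_1$ as in part (1), using the components of $\mathcal B_{o_t}$ in round $t$. There is a violation if and only if some class has size at least $n/\ell$.

(4) Since $P\notin\mathcal B_{o_t}$, the family $\mathcal B_{o_t}$ either has a common candidate or is contained in $\{\varnothing\}$. Hence all subgroups of $U_1$ agree in the same rounds. JR is violated if and only if $U_1\ne\varnothing$ and $\alpha(U_1)>0$. ∎

Combining Proposition 4.2 with Theorems 3.5 and 3.7 yields the classification.

**Theorem 4.3.** *For every fixed ballot domain $\mathcal B$, verifying an axiom over $\mathcal B$ is in P if the corresponding condition below holds, and is coNP-complete otherwise.*

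| Axiom | Condition |
|---|---|
| JR | every $\mathcal B_c$ is aligned |
| PJR, EJR | $\mathcal B$ is aligned |
| w-JR | every $\mathcal B_c$ is clustered |
| w-PJR, w-EJR | $\mathcal B$ is clustered |

*If the condition for a weak axiom fails, then that axiom has no $\mu^{1-\varepsilon}$-verifier over $\mathcal B$ for any $\varepsilon>0$, unless $\mathrm P=\mathrm{NP}$.*

## 5 Approximate Verification of the Strong Axioms

For the weak axioms, each domain admits either exact verification or almost no approximation. The strong axioms behave differently.

**Theorem 5.1.** *If every $\mathcal B_c$ is aligned, then over $\mathcal B$ there is a $2$-verifier for PJR and a $\sqrt{8\ell}$-verifier for EJR. In particular, this holds for two candidates and nonempty ballots.*

*Proof.* By Proposition 4.2, we may assume that $\mathcal B$ is not aligned, so it contains some $B\notin\{\varnothing,P\}$. Then $\varnothing\notin\mathcal B$, since otherwise $\mathcal B_c$ would not be aligned for $c\notin B$. Thus every nonempty $\mathcal B_c$ has a common candidate. It follows that

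$$
\text{a group agrees in each round in which no member approves the winner.} \tag{3}
$$

For PJR, reject if and only if some group satisfies $\ell|S|\ge2n(\mathit{cov}(S)+1)$. This can be tested by Observation 4.1. Every group that violates $2$-PJR satisfies this inequality. Conversely, the inequality implies $\mathit{cov}(S)\le\ell/2$, so $\beta(S)\ge\ell/2$ by (3). Then $\alpha(S)\ge\mathit{cov}(S)+1$, and PJR is violated.

For EJR, reject if and only if $\ell|U_j|\ge8j^2n$ for some $j\in[\ell]$.

Suppose first that $S$ violates $\rho$-EJR for $\rho=\sqrt{8\ell}$, and let $j=1+\max_{i\in S}\mathit{sat}_i$. Then $\rho j\le\alpha(S)\le\ell$, so $8j\le\rho$. Since $S\subseteq U_j$, we obtain $\ell|U_j|\ge n\alpha(S)\ge8j^2n$, and we reject.

Conversely, suppose that we reject because of $j$. Then $\ell\ge8j^2$, so $\tau=\lfloor\ell/(2j)\rfloor\ge\ell/(4j)$. Choose the $\tau$ rounds whose winners receive the fewest approvals from $U_j$. Over all rounds, winners receive at most $j|U_j|$ such approvals. The chosen rounds therefore account for at most $|U_j|/2$ of them.

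Hence the set $S$ of voters in $U_j$ who approve none of these $\tau$ winners has size at least $|U_j|/2$. By (3), $\beta(S)\ge\tau$, so

$$
\frac{|S|\beta(S)}n\ge\frac{\ell|U_j|}{8jn}\ge j.
$$

Thus $\alpha(S)\ge j$, and $S$ violates EJR. ∎

Our lower bounds use SSEH (Raghavendra and Steurer 2010) only through the following result. It is the gap form of Theorem 3 of Manurangsi (2017), obtained from his Lemma 9 by a randomized graph product.

**Lemma 5.2** (Manurangsi 2017). *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\delta>0$. No randomized polynomial-time algorithm distinguishes, given a bipartite graph with $\nu$ vertices on each side, between:*

- *(yes) there is a biclique with at least $\nu^{1-\delta}$ vertices on each side;*
- *(no) there is no biclique with at least $\nu^\delta$ vertices on each side.*

**Theorem 5.3.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix a ballot domain $\mathcal B$ and $\varepsilon\in(0,1/2)$.*

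1. *If some $\mathcal B_c$ is not aligned, none of JR, PJR and EJR has a $\mu^{1-\varepsilon}$-verifier over $\mathcal B$.*
2. *If $\mathcal B$ is not aligned, EJR has no $\ell^{1/2-\varepsilon}$-verifier over $\mathcal B$.*

*Proof.* In case 1, apply Observation 3.6 to $\mathcal B_c$ and put $\theta=1$. In case 2, apply it to $\mathcal B$, choose $c\notin B_1$, and put $\theta=\nu^{-1/2}$. Fix $d\in I$ and $\delta=\varepsilon/9$. Take a graph from Lemma 5.2, with $\nu$ sufficiently large. "With high probability" means with probability $1-o(1)$.

*Test rounds.* The voters are the $\nu$ left vertices and $\nu$ *auxiliary voters*, which we regard as isolated left vertices. Each right vertex is a test round with winner $c$. The ballots are chosen independently, as follows.

- If a voter is adjacent to the round, she submits $B_1$.
- A non-adjacent original voter submits a uniformly random one of $B_0,\dots,B_k$ with probability $\theta$, and $B_1$ otherwise.
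- An auxiliary voter always submits a uniformly random one of $B_0,\dots,B_k$.

For any fixed candidate, the ballot of a non-adjacent voter omits that candidate with probability at least $\theta/(k+1)$. Write $\beta_0$ for agreement in the test rounds. By Chernoff and union bounds, with high probability:

- **(a)** In every test round, every candidate is omitted by at least $\nu/(2(k+1))$ voters.
- **(b)** In case 2, every original voter approves $c$ in at most $2\sqrt\nu$ test rounds.

Put $r=\lceil\nu^\delta\rceil$, $b=\lceil\nu^{2\delta}/\theta\rceil$, and $K=rb=O(\nu^{3\delta}/\theta)$. We claim that in the no-case, with high probability,

$$
|S|\beta_0(S)\le2\nu K\quad\text{for every group }S. \tag{4}
$$

Fix $K$ voters, $K$ test rounds, and one candidate for each of these rounds. Divide the resulting $K\times K$ array into $b^2$ blocks of size $r\times r$. Each block contains a non-adjacent pair. So the probability that all these voters approve all the chosen candidates is at most $\exp(-\theta b^2/(k+1))$.

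There are at most $(2\nu^2|P|)^K=\exp(O(rb\log\nu))$ such choices, and $r\log\nu=o(\theta b)$. Hence, with high probability, every group has $|S|<K$ or $\beta_0(S)<K$. This implies (4).

In the yes-case, the left side of the biclique is a group $S^*$ with $|S^*|\beta_0(S^*)\ge\nu^{2-2\delta}$.

*PJR and EJR.* Add $g=4(k+1)K$ rounds with winner $d$, in which everyone submits $B_1$. Now $n=2\nu$ and $\ell=\nu+g\le2\nu$, and every voter has satisfaction at least $g$.

In the no-case, a group with $\beta_0(S)=0$ has demand at most $g$. For any other group, (a) and (4) give

$$
\alpha(S)\le K+\Big(1-\frac1{4(k+1)}\Big)g=g.
$$

Hence EJR holds.

In the yes-case, $\alpha(S^*)=\Omega(\nu^{1-2\delta})$. In case 1, no ballot contains $c$, so $\mathit{cov}(S^*)=g=O(\nu^{3\delta})$. Thus $\mu^{1-\varepsilon}$-PJR is violated, and so is $\mu^{1-\varepsilon}$-EJR. In case 2, (b) bounds the satisfaction of each member of $S^*$ by $2\sqrt\nu+g=O(\nu^{1/2+3\delta})$. Thus $\ell^{1/2-\varepsilon}$-EJR is violated.

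*JR in case 1.* Start again from the test rounds. Add dummy voters who always submit $B_1$, so that $n=2\nu(K+2)$. Add one round with winner $d$, in which all other voters submit $B_0$. Exactly the dummies have positive satisfaction.

In the no-case, (4) gives $|S|\beta(S)\le2\nu(K+1)<n$ for every group without dummies, so JR holds. In the yes-case, $\alpha(S^*)=\Omega(\nu^{1-5\delta})$ and $\mu=O(\nu^{1+3\delta})$. Therefore $\alpha(S^*)\ge\mu^{1-9\delta}$, and $\mu^{1-\varepsilon}$-JR is violated.

In each construction, a verifier would distinguish the two cases of Lemma 5.2 with high probability. ∎

## 6 Conclusion

We have shown that verifying proportionality in temporal elections is hard even when violations are nearly as large as possible, and we have classified exact verification for all six axioms on every fixed ballot domain. Binary issues separate the three strong axioms. There, JR can be verified exactly, and PJR is coNP-complete but can be verified within a factor of $2$. For EJR, the best achievable factor is $\sqrt\ell$ up to an arbitrarily small change in the exponent, assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

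We have not determined whether the factor $2$ for PJR is optimal. It would also be interesting to extend the dichotomy to restricted outcomes, such as Pareto-efficient ones or those produced by a particular voting rule.
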